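# Differential Identifiability at Local Sensitivity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lee and Clifton obtain $\rho$-differential identifiability by scaling noise to the sensitivity of a query. Their proof needs one scale for all databases, but some of their examples use the much smaller local sensitivity. We determine when any mechanism can be that accurate, for databases of $n\ge3$ distinct individuals from a universe of size $N\ge n+2$, under a uniform prior. Every real-valued query can be answered with error never exceeding its local sensitivity if and only if $\rho\ge1/3$. The threshold moves if a vanishing failure probability is allowed. For fixed $\rho$ and $N=n^{\alpha+o(1)}$ with $\alpha>1$, this accuracy is impossible for some queries when $\lceil1/\rho\rceil>2\alpha+1$, and possible for all queries with $n^{o(1)}$-bit answers when $\lceil1/\rho\rceil<2\alpha+1$. Both thresholds extend to sensitivity at larger distances.

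## Categories and Subject Descriptors

K.4.1 [**Public Policy Issues**]: Privacy; G.2.1 [**Discrete Mathematics**]: Combinatorics

## General Terms

Security, Theory

## Keywords

Differential Identifiability; Local Sensitivity; Lower Bounds

## 1. INTRODUCTION

A median, a standard deviation or a learned model often changes very little when one individual in the actual data is replaced. On a contrived database it may change a great deal. A curator would like the price of privacy to reflect the first quantity, the *local sensitivity*.

Differential identifiability [11] requires that an adversary who knows all but one member of the database cannot name the last with confidence above $\rho$. Lee and Clifton achieve it with Laplace noise of scale

$$\lambda=\frac{\mathcal S(f)}{\ln\frac{(m-1)\rho}{1-\rho}},\tag{1}$$

where $m$ is the number of candidates and $\mathcal S(f)$ is the *sensitive range* of the query $f$. This is sound when $\mathcal S(f)$ is maximized over all databases. Their median example, however, uses the local value 1 where the global value is 7. Their experiment on the standard deviation of age uses 0.0019 where the global value is about 0.33. Section 3.4 shows that local calibration of (1) violates the definition.

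We ask whether some other mechanism can deliver this accuracy. More generally, we seek the least radius $r$ for which the error can be bounded by the effect of replacing $r$ individuals in the actual database. Local sensitivity is the case $r=1$. We use the formal model of [11], with $n$ distinct individuals out of $N$ and a uniform prior. Write $k=\lceil1/\rho\rceil$.

If the error bound must always hold and $n,m\ge2r+1$, then radius $r$ is achievable for all real queries exactly when $\rho\ge1/(2r+1)$ (Theorems 1 and 2). The median example of [11] uses $\rho=1/3$, which is the smallest value that works for $r=1$.

If the bound may occasionally fail, the size of the universe matters. Our main result, Theorem 5, determines the best success probability for fixed $\rho$, up to factors logarithmic in $N$ and in the number of possible answers. For fixed $r$ and $N=n^{\alpha+o(1)}$ with $\alpha>1$, it gives a transition at

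$$k-1=2r\alpha.$$

Above it, the success probability of every mechanism tends to 0 on some query. Below it, our mechanism succeeds with probability tending to 1 on every query with $n^{o(1)}$-bit answers. When $k<2r\alpha$, it does so on every real query. By contrast, mechanisms obtained from differential privacy through the conversion in [11] need radius $\Omega(\sqrt n/\log n)$ on some real queries.

## 2. RELATED WORK

Noise scaled to global sensitivity is due to Dwork et al. [6]. Nissim et al. [14] observed that a locally chosen scale can itself disclose information, and introduced smooth sensitivity as a remedy. Propose-test-release [5] and stability-based release [16] answer when the database is far from any unstable one. They give approximate differential privacy, which does not imply the pointwise bound that identifiability requires.

The closest accuracy guarantee is that of the inverse sensitivity mechanism, analyzed by Asi and Duchi [2]. For a query with $V$ values, it achieves radius $O(\epsilon^{-1}\log V)$ with constant probability under $\epsilon$-differential privacy. Linder et al. [13] obtain the same radius using only deletions, with a matching lower bound in their model. These radii grow with $V$. Under identifiability, a radius depending only on $\rho$ suffices.

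Li et al. [12] showed that identifiability with two possible worlds is bounded differential privacy. Bernau et al. [3] use this connection to choose $\epsilon$, and Wang et al. [17] study a pairwise notion of identifiability. We know of no earlier lower bound for local accuracy under the $m$-world definition. Lower bounds for differential privacy do not transfer, because a response may be possible on one database and impossible on a neighbor.

Several of our tools are familiar. Hiding among dummies appears in [10, 15]. Weighting answers by distance is the idea behind [2], and the dyadic rule in Lemma 2 is standard in conflict-free coloring [7]. Our lower bound is a packing argument in the tradition of [4, 9], using the codes of Graham and Sloane [8]. The sphere count in Lemma 1 parallels one in [17].

## 3. PRELIMINARIES

### 3.1 Notation

A database is an $n$-element subset of a universe $U$ of $N$ individuals. Different individuals may have equal attribute values. The distance $d(D,E)=|D\setminus E|$ counts replacements. For a real query $f$ and an integer $r\ge1$, let

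$$S_r(D)=\max_{d(D,E)\le r}|f(E)-f(D)|.$$

Let $I_r(D)$ be the smallest interval containing $f(E)$ for all $E$ with $d(D,E)\le r$. Two databases at distance at most $2r$ have a third within distance $r$ of both. Hence

$$d(D,E)\le2r\ \Longrightarrow\ I_r(D)\cap I_r(E)\text{ contains a value of }f.\tag{2}$$

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $m=N-n+1$ | Number of possible worlds |
| $\kappa=1/\rho$ | Assumed to satisfy $1<\kappa<m$ |
| $k$ | $\lceil\kappa\rceil$ |
| $\binom{\kappa-1}{s}$ | $\prod_{t=1}^s(\kappa-t)/t$, positive for $s\le k-1$ |
| $V$ | Bound on the number of values of the query |

### 3.2 Problem Statement

DEFINITION 1 (LOCAL ACCURACY). *A response is $r$-accurate for $D$ if it lies in $I_r(D)$. A database $D$ is $r$-stable if $f$ is constant within distance $r$ of $D$.*

An $r$-accurate response has error at most $S_r(D)$. A mechanism may refuse to answer, which counts as a failure. We study

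$$P^*=\inf_f\ \sup_{\mathcal M}\ \min_D\ \Pr[\mathcal M(D)\in I_r(D)],$$

where $f$ ranges over real queries with at most $V$ values and $\mathcal M$ over $\rho$-differentially identifiable mechanisms.

All our lower bounds use $r$-stable databases. They therefore remain true if any multiple of $S_r(D)$ is allowed as error.

### 3.3 Adversary Model

The adversary knows a set $D'$ of $n-1$ members. The possible worlds $\Psi(D')=\{D'\cup\{i\}:i\in U\setminus D'\}$ are equally likely a priori. By Bayes' rule, Definition 4 of [11] takes the following form.

DEFINITION 2 (DIFFERENTIAL IDENTIFIABILITY). *A nonnegative function $p$ on databases is admissible if*

$$\kappa\,p(D)\le\sum_{E\in\Psi(D')}p(E)\qquad\text{for all }D'\text{ and all }D\in\Psi(D').\tag{3}$$

*A mechanism $\mathcal M$ is $\rho$-differentially identifiable if $D\mapsto\Pr[\mathcal M(D)\in O]$ is admissible for every event $O$.*

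Sums, nonnegative multiples and pointwise maxima of admissible functions are admissible. For a maximum, apply (3) to the function that attains it at $D$. It follows that post-processing preserves the definition, and that a mechanism with finitely many responses can be checked one response at a time.

### 3.4 Disclosure Risk of Local Calibration

The *local sensitive range* at $D$ is the largest range of $f$ over $\Psi(D')$, among all $D'\subset D$. It lies between $S_1(D)$ and $2S_1(D)$.

Take the median example of [11], with $U=\{1,\dots,10\}$, $n=3$, $\rho=1/3$ and $D'=\{1,3\}$.

**Table 2: The eight possible worlds**

| Missing individual | 2 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| Median | 2 | 3 | 3 | 3 | 3 | 3 | 3 | 3 |
| Local sensitive range | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 7 |

Suppose the curator applies (1) with the local range of whichever database it holds. After the response 2, the adversary's confidence in individual 2 is

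$$\Big(1+\sum_{S=2,3,4,5,6,7,7}S^{-1}\,3.5^{-1/S}\Big)^{-1}\approx0.45>\rho.$$

Using range 1 on every database also fails. An adversary who knows $\{1,10\}$ then reaches confidence $1/\sum_{j=0}^73.5^{-j}\approx0.71$. Thus the difficulty identified in [14] persists under identifiability.

## 4. LOCAL ACCURACY

We first measure how far the probability of a response must spread. Define

$$q(s)=\prod_{t=1}^s\frac{\kappa-t}{m-t}\quad(0\le s\le k-1),\qquad q(s)=0\quad(s\ge k).$$

This sequence is nonincreasing, with $q(0)=1$ and $q(s)\le(\kappa/m)^s$.

LEMMA 1. *Fix a database $E$.*

*(a) The function $D\mapsto q(d(D,E))$ is admissible.*

*(b) For every admissible $p$ and $0\le s\le\min\{n,k-1\}$,*

$$\sum_{D:\,d(D,E)=s}p(D)\ \ge\ \binom ns\binom{\kappa-1}{s}p(E).$$

PROOF. Suppose $|E\setminus D'|=t$. Then $\Psi(D')$ consists of $t$ *near* worlds at distance $t-1$ from $E$ and $m-t$ *far* worlds at distance $t$.

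(a) The largest value on $\Psi(D')$ is $q(t-1)$, and the sum is $tq(t-1)+(m-t)q(t)$. The sum equals $\kappa q(t-1)$ if $t<\kappa$, and is at least that if $t\ge\kappa$.

(b) Call the left side $\sigma_s$, and let $1\le t\le s$. For $D'$ as above, let $a$ and $b$ be the sums of $p$ over the near and far worlds. Adding (3) over the near worlds gives $\kappa a\le t(a+b)$, that is, $tb\ge(\kappa-t)a$.

Now sum over all $D'$ with $|E\setminus D'|=t$. A database at distance $t-1$ is a near world $n-t+1$ times, and one at distance $t$ is a far world $t$ times. So

$$t^2\sigma_t\ge(\kappa-t)(n-t+1)\sigma_{t-1}.$$

Induction from $\sigma_0=p(E)$ finishes the proof. □

### 4.1 Achieving Local Accuracy with Certainty

Form $T$ by adding $2r$ uniformly chosen non-members to $D$. The probability of a given $T$ is the same for all databases contained in $T$, and zero for the others. Each $\Psi(D')$ has either $0$ or $2r+1$ worlds inside $T$. Any function of $T$ is therefore $\frac1{2r+1}$-differentially identifiable.

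Any two databases inside $T$ are at distance at most $2r$. By (2) their intervals meet, so no left endpoint exceeds any right endpoint. The response

$$\max_{E\subseteq T,\ |E|=n}\ \min I_r(E)$$

thus lies in all these intervals, including $I_r(D)$. We have proved the following.

THEOREM 1. *If $m\ge2r+1$ and $\rho\ge1/(2r+1)$, every real query has a $\rho$-differentially identifiable mechanism whose response is always $r$-accurate.*

The same $T$ can serve any number of queries. The condition on $\rho$ is necessary even for one.

THEOREM 2. *Let $n\ge2r+1$ and $\rho<1/(2r+1)$. There is a $\{0,1\}$-valued query on which every $\rho$-differentially identifiable mechanism errs with positive probability at some $r$-stable database. For odd $n$, the query is a median.*

PROOF. Mark $a=\lceil n/2\rceil+r$ individuals, and note that $2r+1\le a\le n$. Let $f(D)=1$ if $D$ contains at least $\lceil n/2\rceil$ marked individuals, and $f(D)=0$ otherwise. For odd $n$ this is the median of a binary attribute.

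Put $p(D)=\Pr[\mathcal M(D)=1]$. A database $D_0$ containing all marked individuals is $r$-stable with value 1, so we may assume $p(D_0)=1$.

Suppose $D_j$ misses exactly $j\le2r$ marked individuals and $p(D_j)>0$. Remove a marked member to obtain $D'$. Only $j+1$ worlds of $\Psi(D')$ add a marked individual. By (3), they carry at most a fraction $(j+1)/\kappa<1$ of the positive sum of $p$ over $\Psi(D')$. So some world $D_{j+1}$ misses $j+1$ marked individuals and has $p(D_{j+1})>0$.

The database $D_{2r+1}$ is $r$-stable with value 0, yet it produces the response 1 with positive probability. □

In particular, for $\rho<1/3$ no finite multiple of the local sensitivity can bound the expected error on all queries and databases.

### 4.2 Achieving Local Accuracy with High Probability

To pass this barrier, we first round the query so that nearby databases share answers. We then give each rounded answer an admissible weight using Lemma 1(a).

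DEFINITION 3 (LAYERS). *A function $g$ on databases has $L$ layers if the databases can be split into $L$ classes such that $g(D)=g(E)$ whenever $D$ and $E$ lie in the same class and $d(D,E)\le2r$.*

LEMMA 2.

*(a) If a real query $f$ has at most $V$ values, there is a $g$ with at most $V$ values and $\lfloor\log_2V\rfloor+1$ layers such that $g(D)\in I_r(D)$ for all $D$.*

*(b) If $f$ takes values in $\{0,\dots,V-1\}$ and $0<\gamma\le1$, there is a $g$ with $(\lfloor\log_2V\rfloor+2)\lceil1+2/\gamma\rceil$ layers such that $|g(D)-f(D)|\le\gamma S_r(D)$ for all $D$.*

*(c) If $f$ has arbitrary outputs, there is a $g$ with two layers that agrees with $f$ on all $r$-stable databases.*

PROOF. (a) Number the values of $f$ as $v_1<v_2<\cdots$. The indices of those in $I_r(D)$ form an interval of integers $J(D)$. Let $\ell$ be the largest integer such that $J(D)$ contains a multiple $j$ of $2^\ell$. Set $g(D)=v_j$ and put $D$ in class $\ell$, where $0\le\ell\le\log_2V$.

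By maximality, $j$ is an odd multiple of $2^\ell$, and $J(D)$ lies in the open interval $(j-2^\ell,j+2^\ell)$. For fixed $\ell$, different odd multiples give disjoint open intervals. By (2), two databases of one class within distance $2r$ have the same $j$.

(b) Let $\ell\ge0$ be the least integer with $\gamma S_r(D)<2^\ell$, so that $\ell\le\lfloor\log_2V\rfloor+1$. Let $t$ be an integer nearest to $f(D)/2^\ell$, and set $g(D)=2^\ell t$. The error is zero if $\ell=0$, and at most $2^{\ell-1}\le\gamma S_r(D)$ otherwise.

If $D$ and $E$ have the same $\ell$ and $d(D,E)\le2r$, then (2) gives

$$|f(D)-f(E)|\le S_r(D)+S_r(E)<2^{\ell+1}/\gamma.$$

Their values of $t$ therefore differ by less than $1+2/\gamma$. Classify databases by $\ell$ and by $t$ modulo $\lceil1+2/\gamma\rceil$.

(c) Two $r$-stable databases within distance $2r$ have the same output, so the stable databases can form one class. Make $g$ constant on the rest. □

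Let $A_s$ be the largest number of databases that lie at distance $s$ from one database and at distance more than $2r$ from each other. If $g$ has $L$ layers, it takes at most $LA_s$ values at distance $s$ from any database.

LEMMA 3. *If $s\le r$, then $A_s\le1$. If $s>r$, then for all integers $0\le i,j\le s$ with $i+j=2(s-r)$,*

$$A_s\le\frac{\binom ni\binom{m-1}j}{\binom si\binom sj}.$$

PROOF. The first claim is the triangle inequality. For the second, describe a database at distance $s$ from $D$ by its removed set $X\subseteq D$ and its added set $Y\subseteq U\setminus D$, each of size $s$. Two such databases are at distance $2s-|X_1\cap X_2|-|Y_1\cap Y_2|$. If they share $i$ removed and $j$ added individuals, this is at most $2r$.

Each of the $\binom ni\binom{m-1}j$ choices of $i$ members and $j$ non-members thus belongs to at most one database in the family. Each database has $\binom si\binom sj$ such choices. □

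For $s\ge2r$ we may take $(i,j)=(s,s-2r)$ or $(s-2r,s)$. Since $\max\{n,m\}\ge N/2$, this gives

$$A_s\le4^r(nm)^s/N^{2r}.\tag{4}$$

Now let $g$ have $L$ layers and at most $V$ values. For each value $y$ of $g$, set

$$w_y(D)=\max\{q(d(D,E)):g(E)=y\}.$$

This is admissible by Lemma 1(a), and $w_{g(D)}(D)=1$. Group the other values $y$ by the distance from $D$ to the nearest database with that value. The total $Z(D)=\sum_yw_y(D)$ then satisfies

$$1\le Z(D)\le1+\Delta,\qquad\text{where }\ \Delta=\sum_{s=1}^{k-1}q(s)\min\{V,LA_s\}.\tag{5}$$

Dividing by $Z(D)$ could destroy admissibility, so we divide by a constant. Put $h=\Delta/(1-q(1))$. The mechanism responds $y$ with probability $w_y(D)/(1+h)$, and refuses with the remaining probability $u(D)/(1+h)$, where $u(D)=1+h-Z(D)$.

It remains to check the refusal. By (5), $q(1)h\le u(D)\le h$. For $D\in\Psi(D')$ we therefore have

$$(\kappa-1)u(D)\le(\kappa-1)h=(m-1)q(1)h\le\sum_{E\in\Psi(D'),\,E\ne D}u(E).$$

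So $u$ is admissible, which establishes the next theorem.

THEOREM 3. *If $g$ has $L$ layers and at most $V$ values, there is a $\rho$-differentially identifiable mechanism that, on every $D$, returns $g(D)$ with probability $\big(1+\Delta/(1-q(1))\big)^{-1}$.*

### 4.3 Tightness

The hard queries are constant around the words of a dense code. Lemma 1(b) forces the answer for each codeword to spread over a sphere, and the spheres overlap too heavily for every answer to be likely.

THEOREM 4. *Let $V\ge2$, $1\le s\le\min\{n,k-1\}$, and $\mu=\lceil2eA_s/V+6s\log_2N+2\rceil$. There is a query with values in $\{1,\dots,V\}$ such that, for every $\rho$-differentially identifiable $\mathcal M$, some $r$-stable database $E$ has*

$$\Pr\big[|\mathcal M(E)-f(E)|<\tfrac12\big]\le\frac{\mu\,(2N)^{2r}}{\binom ns\binom{\kappa-1}s}.\tag{6}$$

*If the number of values is unrestricted, (6) holds with $\mu=1$.*

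PROOF. *The code.* We follow [8]. Choose a prime $Q$ with $N\le Q\le2N$ and embed $U$ in $\mathbb F_Q$. Classify databases by their power sums $\sum_{x\in D}x^j$ for $1\le j\le2r$. The largest class $\mathcal C$ has

$$|\mathcal C|\ge\binom Nn\Big/(2N)^{2r}.$$

Suppose two members $D,E$ of $\mathcal C$ were at distance $t$ with $1\le t\le2r$. The disjoint $t$-sets $D\setminus E$ and $E\setminus D$ would have the same first $t$ power sums. As $t<Q$, Newton's identities would make them the root sets of the same polynomial, a contradiction. So all distances in $\mathcal C$ exceed $2r$.

*The coloring.* We color $\mathcal C$ so that no database is at distance $s$ from more than $\mu$ codewords of one color. With unlimited colors, give each codeword its own, and $\mu=1$ works.

With $V$ colors, choose them independently and uniformly. At most $A_s\le N^{2s}$ codewords lie at distance $s$ from a given $D$. The probability that some $\mu+1$ of them agree is at most

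$$A_s\binom{A_s}{\mu}V^{-\mu}\le A_s\Big(\frac{eA_s}{\mu V}\Big)^\mu\le N^{2s}2^{-\mu}.$$

This event is mutually independent of the corresponding events for databases farther than $2s$ from $D$. At most $N^{4s}$ databases are within that distance, counting $D$.

The Lovász Local Lemma [1] states that finitely many events can all be avoided if each has probability at most $\pi$, each is mutually independent of all but $\nu$ of them (counting itself), and $e\pi\nu\le1$. Here $eN^{6s}2^{-\mu}\le1$, so the coloring exists.

*The query.* The balls of radius $r$ around codewords are disjoint. Let $f$ equal the color of the codeword on each ball, and 1 elsewhere. Every codeword is then $r$-stable.

*The count.* For each color $y$, let $p_y(D)=\Pr[|\mathcal M(D)-y|<1/2]$. These functions are admissible, and $\sum_yp_y(D)\le1$. Put $P=\min_{E\in\mathcal C}p_{f(E)}(E)$. By Lemma 1(b),

$$P\,|\mathcal C|\binom ns\binom{\kappa-1}s\le\sum_{E\in\mathcal C}\ \sum_{D:\,d(D,E)=s}p_{f(E)}(D)\le\mu\sum_D\sum_yp_y(D)\le\mu\binom Nn.\tag{7}$$

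The bound on $|\mathcal C|$ gives (6). □

### 4.4 The Threshold

Theorems 3 and 4 are governed by the same quantity,

$$\Phi=\max_{2r\le s\le k-1}\ \min\Big\{\frac{n^s}{N^{2r}},\ \frac V{m^s}\Big\}\ \le\ \frac{n^{k-1}}{N^{2r}},$$

where an empty maximum is 0.

THEOREM 5. *Fix $r$ and $\rho<1/(2r+1)$. There is a constant $c$ such that, for all $n\ge\kappa$, $m\ge2\kappa$ and $V\ge2$,*

$$\frac1{1+c\,(\Phi+1/m)\log V}\ \le\ P^*\ \le\ \frac{c\log N}{\Phi}.$$

*In particular, $P^*$ equals $\min\{1,1/\Phi\}$ up to factors $O(\log V)$ and $O(\log N)$.*

PROOF. Constants may depend on $\rho$ and $r$. We bound each term of $\Delta$ using $q(s)\le(\kappa/m)^s$.

- If $s\le r$, then $A_s\le1$ and the term is $O(L/m)$.
- If $r<s<2r$, Lemma 3 with $i=0$ gives $A_s\le m^{2s-2r}$. The term is $O(Lm^{s-2r})=O(L/m)$.
- If $s\ge2r$, the term is $O(L\Phi)$ by (4).

Thus, for any fixed $\rho$ and $r$,

$$\Delta=O\big(L(\Phi+1/m)\big).\tag{8}$$

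Since $q(1)\le1/2$, Lemma 2(a) and Theorem 3 give the left inequality.

For the right inequality, apply Theorem 4 with the $s$ that attains $\Phi$. Using (4) and $\binom ns\ge(n/s)^s$,

$$P^*=O\Big(\frac{m^s}V+\frac{N^{2r}\log N}{n^s}\Big)=O\Big(\frac{\log N}\Phi\Big).\qquad\square$$

COROLLARY 1. *Fix $\rho$, $r$ and $\alpha>1$. Let $n\to\infty$ with $N=n^{\alpha+o(1)}$.*

*(a) If $k-1>2r\alpha$ and $V\ge N^k$, then $P^*\to0$.*

*(b) If $k-1<2r\alpha$ and $\log V=n^{o(1)}$, then $P^*\to1$.*

*(c) If $k<2r\alpha$, then $P^*\to1$ with no restriction on $V$.*

*(d) In case (b), fix $0<\delta<\min\{\alpha,\,2r\alpha-k+1\}$. Every query with values in $\{0,\dots,V-1\}$ has a $\rho$-differentially identifiable mechanism with error at most $n^{-\delta}S_r(D)$, with probability tending to 1 uniformly in $f$ and $D$.*

PROOF. Note that $m=n^{\alpha+o(1)}$. In (a) we have $\kappa>k-1\ge2r+1$, and the choice $s=k-1$ makes $\Phi$ at least a positive power of $n$. Apply Theorem 5.

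For the other parts, (8) gives

$$\Delta\le L\,n^{o(1)}\big(n^{k-1-2r\alpha}+n^{-\alpha}\big).$$

Lemma 2 supplies $L=n^{o(1)}$ in (b) and $L=n^{\delta+o(1)}$ in (d). In (c) it supplies $L=O(n\log N)$, because every query has at most $\binom Nn$ values. In each case $\Delta\to0$, and Theorem 3 applies. □

Local calibration of (1) would have given an error smaller than the local sensitivity by a logarithmic factor. Part (d) gains a polynomial factor with high probability, while satisfying the definition.

When the output is a model, a natural goal is to release it exactly whenever it is stable. For this goal the bounds match up to constants.

COROLLARY 2. *Fix $\rho$ and $r$, and let $n\ge\kappa$ and $m\ge2\kappa$. In the worst case over queries with arbitrary outputs, the best probability of returning $f(D)$ that a $\rho$-differentially identifiable mechanism can guarantee on all $r$-stable $D$ is*

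$$\Theta\big(\min\{1,\ N^{2r}/n^{k-1}\}\big).$$

PROOF. Combine Lemma 2(c), Theorem 3 and (8) for the mechanism. For the converse, use Theorem 4 with $\mu=1$ and $s=k-1$. □

### 4.5 Comparison with Differential Privacy

Lee and Clifton show that $\epsilon$-differential privacy implies $\rho$-differential identifiability when $e^{-\epsilon}\ge q(1)$. That conversion cannot yield Theorem 1 or Corollary 1(c).

To see this, let $s=\lfloor\sqrt{n(\kappa-1)}/2\rfloor$ and assume $1\le s\le\min\{n,m-1\}$. Under such a mechanism, the probability $p$ of any event satisfies $p(D)\ge q(1)^sp(E)$ whenever $d(D,E)=s$. Hence

$$\sum_{D:\,d(D,E)=s}p(D)\ge\binom ns\binom{m-1}sq(1)^sp(E)\ge\Big(\frac{n(\kappa-1)}{s^2}\Big)^sp(E)\ge4^sp(E).$$

Use this in place of Lemma 1(b) in (7), with all colors distinct. The success probability is at most $(2N)^{2r}4^{-s}$. In the setting of Corollary 1, constant success on this query requires $r=\Omega(\sqrt n/\log n)$.

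## 5. EXAMPLE

Take $n=48{,}842$, the size of the Adult database used in [11], and a universe of $N=3\times10^8$ people. We consider $\rho=0.1$ and the value $\rho=0.015$ that [11] derives from HIPAA.

**Table 3: Least radius $r\ge1$ achievable for all queries of each kind**

| $\rho$ | Real queries, with certainty | Real queries, probability 0.8 | 64-bit answers, probability 0.8 |
|---|---|---|---|
| 0.1 | 5 | 3 | 1 |
| 0.015 | 33 | between 13 and 16 | 1 |

The radii for certainty come from Theorems 1 and 2.

For unrestricted real queries, Lemma 2(a) gives $L<6.9\times10^5$. Evaluating (5) with Lemma 3 gives $\Delta<0.021$ at $(\rho,r)=(0.1,3)$ and $\Delta<0.152$ at $(0.015,16)$. In both cases the term $s=1$ dominates. Conversely, (6) with $\mu=1$ and $s=k-1$ bounds the success probability by $0.03$ at $(0.1,2)$ and by $10^{-5}$ at $(0.015,12)$.

For 64-bit answers and $r=1$, we have $L=65$ and

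$$\Delta\le65\,q(1)+65\binom n2q(2)+2^{64}\sum_{s\ge3}q(s).$$

This is below $4.1\times10^{-4}$ for $\rho=0.1$ and below $0.19$ for $\rho=0.015$. At $\rho=0.1$, any single 64-bit statistic can therefore be released within its local sensitivity with probability above $0.9995$.

## 6. CONCLUSION

Accuracy at the local sensitivity is available with certainty for all real queries exactly down to $\rho=1/3$. For smaller $\rho$ it can still be available with high probability, and Theorem 5 says how large the universe must be.

Some gaps remain. For real queries of unrestricted precision, Corollary 1 leaves the range $k-1\le2r\alpha\le k$ undecided, which is at most one value of $r$. Our mechanisms inspect whole neighborhoods of the database and are not practical as stated. We also do not treat nonuniform priors, or the variant in the experiments of [11] where the possible worlds are attribute values that may repeat.

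## 7. REFERENCES

[1] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.

[2] H. Asi and J. C. Duchi, "Near instance-optimality in differential privacy," arXiv:2005.10630, 2020.

[3] D. Bernau, G. Eibl, P. W. Grassal, H. Keller, and F. Kerschbaum, "Quantifying identifiability to choose and audit $\epsilon$ in differentially private deep learning," arXiv:2103.02913, 2021.

[4] A. De, "Lower bounds in differential privacy," in *TCC*, 2012.

[5] C. Dwork and J. Lei, "Differential privacy and robust statistics," in *STOC*, 2009.

[6] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *TCC*, 2006.

[7] G. Even, Z. Lotker, D. Ron, and S. Smorodinsky, "Conflict-free colorings of simple geometric regions with applications to frequency assignment in cellular networks," *SIAM J. Computing*, vol. 33, no. 1, 2003.

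[8] R. L. Graham and N. J. A. Sloane, "Lower bounds for constant weight codes," *IEEE Trans. Information Theory*, vol. 26, no. 1, 1980.

[9] M. Hardt and K. Talwar, "On the geometry of differential privacy," in *STOC*, 2010.

[10] H. Kido, Y. Yanagisawa, and T. Satoh, "An anonymous communication technique using dummies for location-based services," in *Intl. Conf. on Pervasive Services*, 2005.

[11] J. Lee and C. Clifton, "Differential identifiability," in *KDD*, 2012, pp. 1041–1049.

[12] N. Li, W. Qardaji, D. Su, Y. Wu, and W. Yang, "Membership privacy: a unifying framework for privacy definitions," in *CCS*, 2013.

[13] E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke, "Privately evaluating untrusted black-box functions," arXiv:2503.19268, 2025.

[14] K. Nissim, S. Raskhodnikova, and A. Smith, "Smooth sensitivity and sampling in private data analysis," in *STOC*, 2007.

[15] V. Rastogi, D. Suciu, and S. Hong, "The boundary between privacy and utility in data publishing," in *VLDB*, 2007.

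[16] A. Smith and A. Thakurta, "Differentially private feature selection via stability arguments, and the robustness of the Lasso," in *COLT*, 2013.

[17] W. Wang, L. Ying, and J. Zhang, "On the relation between identifiability, differential privacy and mutual-information privacy," arXiv:1402.3757, 2014.
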